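Claude

*Autonomous unpublished manuscript*

# MAX-MIN RESOURCE SHARING WITH BLOCKS OF RANK $d$ IN $\tilde O(d/\varepsilon)$ COORDINATION STEPS

**Abstract.** Consider the block-angular max-min resource sharing problem with $M$ nonnegative concave constraints and $K$ convex blocks. Let $d\le M$ be a known bound on the dimension of the space spanned by the resource vectors of any one block. We give a price-directive algorithm that finds $\varepsilon$-approximate primal and dual solutions in $O(d\varepsilon^{-1}\ln^2(2M/\varepsilon))$ coordination steps, initialization included. A step sends one price vector to all blocks and solves the original block problems to relative accuracy $\Theta(\varepsilon)$. The bound depends neither on $K$ nor on the numerical data. Up to logarithmic factors, it replaces $M$ by $d$ and $\varepsilon^{-2}$ by $\varepsilon^{-1}$ in the bound of Grigoriadis, Khachiyan, Porkolab and Villavicencio. The coordinator solves auxiliary convex programs, whose cost is not counted. A second algorithm, with a closed-form price update, takes $O(d\varepsilon^{-2}\ln 2M)$ steps.

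**AMS subject classification.** 68Q25, 90C06, 90C25.

**Key words.** Block-angular problem; Coordination complexity; Covering problem; Cutting planes; Lagrangian decomposition; Resource sharing

## 1. Introduction

This paper concerns the *max-min resource sharing* problem

$$(\mathcal P)\qquad \lambda^*=\max\Big\{\lambda \ \Big|\ f(x)=\sum_{k=1}^K f^k(x^k)\ge\lambda e,\ \ x\in B=B^1\times\dots\times B^K\Big\}.$$

The blocks $B^k$ are nonempty, convex and compact, the maps $f^k:B^k\to\mathbb R^M_+$ have continuous concave components, $e=(1,\dots,1)$, and $\lambda^*>0$. Write $\lambda(y)=\min_m y_m$ and $P=\{p\ge0\mid e^Tp=1\}$. For prices $p\ge0$ put

$$\Lambda^k(p)=\max\{p^Tf^k(x^k)\mid x^k\in B^k\},\qquad \Lambda(p)=\sum_k\Lambda^k(p).$$

By the minimax theorem, $\lambda^*=\min_{p\in P}\Lambda(p)$. For $\varepsilon\in(0,1)$ the approximate primal and dual problems are

$$(\mathcal P_\varepsilon)\quad\text{find }x\in B\text{ with }\lambda(f(x))\ge(1-\varepsilon)\lambda^*,$$

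$$(\mathcal D_\varepsilon)\quad\text{find }p\in P\text{ with }\Lambda(p)\le(1+\varepsilon)\lambda^*.$$

Call the vectors in $f^k(B^k)$ the *columns* of block $k$. As in [9], a coordinator may form convex combinations of known points and evaluate the $f^k$ there. All other access to the blocks is through an *approximate block solver* with tolerance $t\in[0,1/2]$:

$\mathcal{ABS}(p,t)$: for every $k$, return $\hat x^k\in B^k$ and its column $a^k=f^k(\hat x^k)$, with $p^Ta^k\ge(1-t)\Lambda^k(p)$.

One call, in which the blocks work in parallel on the same $p$, is a *coordination step*. Grigoriadis, Khachiyan, Porkolab and Villavicencio [9] solve $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$, with $t=\Theta(\varepsilon)$, in

$$O(M(\varepsilon^{-2}+\ln M))\tag{1.1}$$

steps. This estimate does not improve when the individual blocks are small. We measure their size by the *block rank*: throughout, $d$ is a known integer with

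$$\dim\operatorname{span}f^k(B^k)\le d\le M\qquad(k=1,\dots,K).\tag{1.2}$$

The choice $d=M$ is always valid. A block also satisfies (1.2) if it enters at most $d$ constraints, or if $f^k$ is affine and $\dim B^k<d$. Even for $d=2$, the span of $f(B)$ can be all of $\mathbb R^M$.

Our main result, Theorem 2, solves $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$, with $t=\varepsilon/4$, in

$$N=O\big(d\,\varepsilon^{-1}\ln^2(2M/\varepsilon)\big)\tag{1.3}$$

coordination steps. No initial point or bound on the data is needed, and the spans in (1.2) need not be known. The coordinator solves convex programs built from earlier columns, and (1.3) does not count this work. Theorem 1 gives $O(d\varepsilon^{-2}\ln 2M)$ steps with a price update of $O(M)$ operations. Thus, for bounded block rank, both algorithms depend only polylogarithmically on $M$.

The factor $d$ is necessary for methods whose output is a convex combination of block solutions. This follows from the example in [9]: if $f(x)=x$ on the simplex in $\mathbb R^d$ and the solver returns vertices, all $d$ vertices must be generated. We do not know whether the factor $\varepsilon^{-1}$ is necessary.

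The earlier bounds known to us for this model grow linearly with $M$, with the total dimension, or with the *width* $W=\max_{m,x}f_m(x)/\lambda^*$. Exponential potential methods [16] take about $W\varepsilon^{-2}\ln M$ steps. Klein and Young [11] show that this is necessary for a single unrestricted block when $M$ is large compared with $W/\varepsilon^2$. Jansen [10] extends (1.1) to weak block solvers, with $O(M(\ln M+\varepsilon^{-2}\ln\varepsilon^{-1}))$ steps. Cutting-plane methods for the dual [17] are logarithmic in the accuracy but nearly linear in $M$. Ignoring logarithms, (1.3) improves on them when $d/\varepsilon\ll M$, and our algorithm matches them otherwise (Remark 2).

Several related results use other forms of access. Kolmogorov [12] counts calls to single blocks, and his bound is proportional to the block width and to $\varepsilon^{-2}$. Nesterov [15] obtains data-independent bounds in terms of a barrier parameter of the whole set $B$, using barrier-regularized subproblems. Diakonikolas and Kornowski [4] solve covering programs with $\tilde O(1/\varepsilon)$ products by the full constraint matrix, which a block solver does not supply.

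The closest work in technique is that of Dong, Jiang, Lee, Padmanabhan and Ye [5]. They minimize a sum of Lipschitz convex functions, the $k$th depending on $d_k$ known coordinates, with $\tilde O(\sum_k d_k)$ sequential subgradient calls. From them we take the idea of keeping a separate outer approximation for each block and cutting it through a centroid. Our block potential is a Gaussian version of the log-Laplace transform behind the entropic barrier [3]. The exponential potential is classical [7, 16], and error scaling is used as in [9].

Two further observations lead to (1.3). First, the gains from simultaneous cuts in different blocks add up in a single potential, in proportion to the current values of those blocks. Second, a rank inequality limits how long large column entries can delay progress, which removes the width.

Section 2 introduces the potentials, Section 3 states the algorithms, and Section 4 bounds their coordination complexity. We write $\rho^k_m=\max_{B^k}f^k_m$ and $\rho=\sum_k\rho^k$; these vectors appear only in the analysis. For block vectors $y^k$ we put $y=\sum_ky^k$ and $y^S=\sum_{k\in S}y^k$. Exponentials of vectors, and products such as $w\exp(-a)$, are componentwise.

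## 2. Exponential and Gaussian potential functions

We begin with a consequence of (1.2). Its proof is the standard maximum-determinant argument (cf. [1]).

**PROPOSITION 1.** *For all $p\ge0$ and all $k$, $p^T\rho^k\le d\Lambda^k(p)$. Hence the columns returned by $\mathcal{ABS}(p,t)$ satisfy $p^T\rho^k\le2d\,p^Ta^k$.*

*Proof.* Among the columns of block $k$, choose a basis $b_1,\dots,b_r$ of their span with the largest absolute determinant. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. Since the $b_i$ are nonnegative, $\rho^k\le b_1+\dots+b_r$. Now use $p^Tb_i\le\Lambda^k(p)$, $r\le d$ and $t\le1/2$. $\square$

The next inequality puts no restriction on the size of $\alpha a$.

**LEMMA 1.** *Let $w\ge0$, $0\le a\le b$, $\alpha>0$ and $w'=w\exp(-\alpha a)$. Then*
$$w'^T(e+\alpha b)\le w^T(e+\alpha b)-\alpha w^Ta.$$

*Proof.* For $z=\alpha a_m$ we have $\exp(-z)\le1/(1+z)$. Therefore $(1+\alpha b_m)(1-\exp(-z))\ge(1+z)(1-\exp(-z))\ge z$. Multiply by $w_m$ and sum. $\square$

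Put $R=48d^3M$. For a given $\delta\in(0,1/100]$ define

$$\beta=\frac{\delta^3}{2MR},\qquad \ell=\ln\frac{5M}{\beta^2},\qquad \eta=\frac\delta\ell,\qquad\gamma=\frac\eta d.\tag{2.1}$$

Everything in this section remains valid, with the same parameters, if some of the $M$ coordinates are deleted.

The *exponential potential* and its price vector $p=p(y)\in P$ are

$$\Phi(y)=-\eta\ln\sum_m\exp(-y_m/\eta),\qquad p_m=\exp\big((\Phi(y)-y_m)/\eta\big).$$

The function $\Phi$ is concave and nondecreasing, and $\Phi(y+ce)=\Phi(y)+c$. Since $y_m=\Phi(y)-\eta\ln p_m$ and the entropy of $p$ is at most $\ln M\le\ell$,

$$\Phi(y)\le\lambda(y)\le p^Ty\le\Phi(y)+\delta.\tag{2.2}$$

From $-\ln z\ge1-z$ we get, for every vector $v$,

$$\Phi(y+v)-\Phi(y)\ge\eta\sum_mp_m\big(1-\exp(-v_m/\eta)\big).\tag{2.3}$$

If $\Phi(y)<1$ and $y_m>2$, then $p_m\exp(y_m)\le\exp(2-1/\eta)\le\exp(-\ell)$. Hence

$$\sum_{m:\,y_m>2}p_m\exp(y_m)\le\delta^2\qquad\text{whenever }\Phi(y)<1.\tag{2.4}$$

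Now fix a block whose columns all have $1$-norm at most $\sigma$, where $\sigma>0$. A *pool* $C$ is a finite nonempty set of its columns. Let $\mu$ be the centered Gaussian probability measure whose covariance is $(\beta\sigma)^{-2}$ times the identity. Define

$$Q=\{q\in\mathbb R^M\mid q^Ta\le1\ \text{ for all }a\in C\},$$

$$h(y)=\gamma\ln\int_Q\exp(q^Ty/\gamma)\,d\mu(q),\qquad Y=\{y\ge0\mid h(y)\le1\}.\tag{2.5}$$

We call $h$ the *Gaussian potential* of the pool and $Y$ the *model* of the block. The function $h$ is finite, smooth and convex. Enlarging the pool can only decrease $h$ and enlarge $Y$. Directly from (2.5),

$$h(0)\le0,\qquad h(y+\tau a)\le h(y)+\tau\quad\text{for }a\in\operatorname{conv}C,\ \tau\ge0.\tag{2.6}$$

In particular $\operatorname{conv}C\subseteq Y$. Because the pool has rank at most $d$, the model overstates it only slightly.

**LEMMA 2.** *For every $y\in Y$ there is $\bar y\in\operatorname{conv}C$ with $y\le(1+\delta)(\bar y+\beta\sigma e)$. In particular, $\|y\|_1\le2\sigma$.*

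*Proof.* Fix $p\in P$. Let $L=\max_{a\in C}p^Ta\le\sigma$ and $q=p/(L+\beta\sigma)$. Then $\|q\|_2\le1/(\beta\sigma)$, and $q^Ta\le1/(1+\beta)\le1-\beta/2$ for all $a\in C$.

Let $Z$ be the set of vectors whose orthogonal projection on $\operatorname{span}C$ has length at most $\beta/(2\sigma)$. Then $Z=-Z$ and $q+Z\subseteq Q$. Translating the Gaussian density and pairing $z$ with $-z$ gives

$$\exp\frac{h(y)}\gamma\ \ge\ \int_Z\exp\Big(\frac{(q+z)^Ty}\gamma-\beta^2\sigma^2\big(\tfrac12\|q\|_2^2+q^Tz\big)\Big)d\mu(z)\ \ge\ \exp\Big(\frac{q^Ty}\gamma-\frac12\Big)\mu(Z).$$

The span has dimension at most $d$. A standard normal variable has absolute value at most $\beta^2/(2d)$ with probability at least $\beta^2/(3d)$. So $\mu(Z)\ge(\beta^2/(3d))^d$, and

$$q^Ty\le h(y)+\gamma\big(\tfrac12+d\ln(3d/\beta^2)\big)\le1+\gamma d\ell=1+\delta.$$

Thus $p^Ty\le(1+\delta)\max_{a\in C}p^T(a+\beta\sigma e)$ for all $p\in P$, and the minimax theorem yields $\bar y$. The norm bound follows from $M\beta\le\delta$. $\square$

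We use two published facts.

* **(G)** A log-concave probability density gives mass at least $\exp(-1)$ to every closed halfspace containing its mean ([8]; [14, Section 5]).
* **(BL)** If a Gaussian measure is conditioned on a convex set of positive measure, its covariance matrix does not increase in the semidefinite order [2].

Let $\nu_y$ be the probability measure on $Q$ proportional to $\exp(q^Ty/\gamma)\,d\mu(q)$. It is a translate of $\mu$ conditioned on $Q$. Its mean is $\nabla h(y)$ and its covariance is $\gamma\nabla^2h(y)$.

**LEMMA 3.** *Let $y\in Y$ and let $a$ be any column of the block. At least one of the following holds:*

(i) *adding $a$ to the pool decreases $h(y)$ by at least $0.45\gamma$;*

(ii) *for the present pool, $y+\tau((1-\delta)a-y)\in Y$ whenever $0\le\tau\le\delta\beta^2\gamma/5$.*

*Proof.* Put $g=\nabla h(y)$. If $g^Ta\ge1$, then by (G) the constraint $q^Ta\le1$ removes $\nu_y$-mass at least $\exp(-1)$. Since $-\ln(1-\exp(-1))>0.45$, we obtain (i).

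Suppose $g^Ta<1$, and let $v=(1-\delta)a-y$. Convexity gives $g^Ty\ge h(y)-h(0)\ge h(y)$, so $g^Tv\le1-\delta-h(y)$. Also $\|v\|_2\le3\sigma$ by Lemma 2. By (BL) and Taylor's formula,

$$h(y+\tau v)\le(1-\tau)h(y)+\tau(1-\delta)+\frac{9\tau^2}{2\gamma\beta^2}\le1$$

in the stated range of $\tau$. As $y+\tau v\ge0$, this is (ii). $\square$

## 3. The approximation algorithms

Call a triple $(x,p,u)\in B\times P\times\mathbb R$ *$\varepsilon$-accurate* if

$$u\ge(1-t)\Lambda(p)\quad\text{and}\quad\lambda(f(x))\ge(1-\varepsilon)u.\tag{3.1}$$

The first inequality implies $u\ge\lambda^*/2$. If $t\le\varepsilon/4$, an $(\varepsilon/4)$-accurate triple satisfies $\Lambda(p)\le(1+\varepsilon)\lambda(f(x))$, so it solves both $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$.

The method has three parts. Procedure $\mathcal S$ supplies an initial point $x^0$.

> **Procedure $\mathcal S$:**
> 1. Set $y:=0$.
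> 2. While $y$ has a zero component, let $p$ be the indicator vector of the zero components, call $\mathcal{ABS}(p,t)$, and set $y:=y+\sum_ka^k$.
> 3. Repeat $2d$ times: let $p_m:=1/y_m$ for all $m$, call $\mathcal{ABS}(p,t)$, and set $y:=y+\sum_ka^k$.
> 4. Return the average $x^0$ of all the points $\hat x$ obtained.

Algorithm $\mathcal L$ is an exponential weights method whose step length is set by $d$ rather than by the width.

> **Algorithm $\mathcal L(\varepsilon)$:**
> 1. Set $\theta:=\varepsilon/(4d)$, $u:=u_0:=R\lambda(f(x^0))$ and $y:=f(x^0)/u_0$. Give $x^0$ the weight $1/u_0$. Let $\bar p$ be the unit vector at a smallest component of $f(x^0)$.
> 2. Repeat $N_0=\lceil8d\varepsilon^{-2}(1+\ln(4MR^2))\rceil$ times:
>    * Set $w:=\exp(-y)$ and $p:=w/e^Tw$. Call $\mathcal{ABS}(p,t)$, obtaining $\hat x$ and $a=\sum_ka^k$.
>    * If $p^Ta<u$, set $u:=p^Ta$ and $\bar p:=p$.
>    * Set $y:=y+(\theta/u)a$, and give $\hat x$ the weight $\theta/u$.
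> 3. Return $(x,\bar p,u)$, where $x$ is the weighted average of $x^0$ and the points $\hat x$.

The main part, Algorithm $\mathcal A$, turns a $2\varepsilon$-accurate triple $(x,\bar p,u)$, with $\varepsilon\le1/4$, into an $\varepsilon$-accurate one. It uses $\delta=\varepsilon/25$, the parameters (2.1), and

$$n=\lceil2d\ell\rceil,\qquad T=2n+2,\qquad\alpha=\frac1{2T},\qquad\xi=\frac{\delta^2\beta^2\gamma}{20K^2}.$$

It begins with three preparations.

*Scaling.* Divide $f$ by $u$, so that $u=1$ and $\lambda^*\le2$. The scaling is undone on return.

*Deleting constraints.* Keep only the constraints $m$ with $\delta f_m(x^0)<1$. At least one remains, because $\lambda(f(x^0))\le2$. The other constraints get price zero, and all vectors are restricted to the remaining coordinates. Lemma 5 will show that $\rho\le Rf(x^0)$, so on these coordinates

$$\rho_m\le R/\delta.\tag{3.2}$$

*Measuring the blocks.* Call $\mathcal{ABS}(e,t)$ and put $\sigma_k=2e^Ta^k$. Every column of block $k$ then has $1$-norm at most $\sigma_k$, and (3.2) gives

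$$\beta\sum_k\sigma_k\le\delta^2.\tag{3.3}$$

A block with $\sigma_k=0$ has only zero columns; it keeps the point $x^k$ and is ignored. Every other block starts with the pool $C^k=\{f^k(x^k)\}$. Its potential $h^k$ and model $Y^k$ are given by (2.5) with $\sigma=\sigma_k$.

The *master problem* is the convex program

$$\Phi^*=\max\Big\{\Phi\Big(\sum_ky^k\Big)\ \Big|\ y^k\in Y^k\text{ for all }k\Big\}.\tag{3.4}$$

It depends only on the pools, so solving it takes no coordination steps. For a feasible point of (3.4), find $\bar y^k\in\operatorname{conv}C^k$ as in Lemma 2 by linear programming. Let $\bar x^k$ be the same convex combination of the points that generated those columns, and set

$$x(y)=(1-\delta)\bar x+\delta x^0.$$

> **Algorithm $\mathcal A(x,\bar p,u,\varepsilon)$:** after the preparations, repeat the following iteration.
> 1. Find $y^k\in Y^k$ with $\Phi(y)\ge\Phi^*-\xi$, and set $p:=p(y)$.
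> 2. If $\Phi(y)\ge1$, **return** $(x(y),\bar p,1)$.
> 3. Call $\mathcal{ABS}(p,t)$, obtaining columns $a^k$. Set
> $$S:=\{k\mid(1-\delta)p^Ta^k>p^Ty^k+\delta/K\},$$
> and add $a^k$ to $C^k$ for each $k\in S$.
> 4. If $p^Ty^S<\delta/8$, set $w:=p$ and, while $e^Tw>1-\delta/4$, do:
>    * Call $\mathcal{ABS}(w,t)$, obtaining columns $b^k$.
>    * If $w^Tb^S\le\delta$, **return** $(x(y),\,w/e^Tw,\,\Phi(y)+7\delta)$.
>    * Add $b^k$ to $C^k$ for each $k\in S$, and set $w:=w\exp(-\alpha b^S)$.

The value $\Phi^*$ never decreases. Since $f^k(x^k)\in Y^k$, (2.2) shows that throughout the run

$$\Phi^*\ge1-2\varepsilon-\delta,\qquad\text{and hence}\qquad\Phi(y)\ge\tfrac12-2\delta.\tag{3.5}$$

**LEMMA 4.** *Any triple returned by Algorithm $\mathcal A$ is $\varepsilon$-accurate.*

*Proof.* A deleted constraint has $f_m(x(y))\ge\delta f_m(x^0)\ge1$. For a remaining one, concavity, Lemma 2, (3.3) and (2.2) give

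$$f_m(x(y))\ge(1-\delta)\Big(\frac{y_m}{1+\delta}-\delta^2\Big)\ge(1-2\delta)\Phi(y)-\delta^2.$$

So $\lambda(f(x(y)))\ge\min\{\Phi(y),1\}-3\delta$. This settles a return in Step 2.

For a return in Step 4, note that $w\le p$. Every $k\notin S$ therefore satisfies

$$(1-t)\Lambda^k(w)\le(1-t)\Lambda^k(p)\le p^Ta^k\le\frac{p^Ty^k+\delta/K}{1-\delta}.$$

The blocks in $S$ contribute at most $w^Tb^S\le\delta$ to $(1-t)\Lambda(w)$. Using (2.2), $e^Tw>1-\delta$ and $\Phi(y)<1$, we obtain

$$(1-t)\Lambda(w/e^Tw)\le\frac{\Phi(y)+3\delta}{(1-\delta)^2}\le\Phi(y)+7\delta=:u'.$$

By (3.5), $u'\ge1/2$. Hence $\lambda(f(x(y)))\ge u'-10\delta\ge(1-\varepsilon)u'$. $\square$

## 4. Analysis of the approximation algorithms

Lemma 5 describes the initial point and leads to Theorem 1 on Algorithm $\mathcal L$. Lemma 6 bounds the inner loop of Algorithm $\mathcal A$. Lemmas 7 and 8 show that each of its iterations raises $\Phi^*$. Error scaling then gives Theorem 2.

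**LEMMA 5.** *Procedure $\mathcal S$ takes at most $3d$ coordination steps, and $\rho\le Rf(x^0)$.*

*Proof.* Suppose Step 2 makes a $(d+1)$st call, and let $m$ be in the support of its price vector. Since $\lambda^*>0$, some block $k$ has $\rho^k_m>0$. The prices $p_i$ and columns $a^k_i$ of the first $d+1$ calls satisfy $p_i^Ta_i^k>0$, and $p_i^Ta_j^k=0$ for $j<i$. These $d+1$ columns are then linearly independent, contrary to (1.2). So Step 2 makes at most $d$ calls.

Now let $p_i$ and $a_i^k$, $i=1,\dots,2d$, refer to Step 3, and let $y$ be the final vector. Fix $m$ and a block $k$ with $\rho^k_m>0$. The $2d\times2d$ matrix

$$G_{ij}=p_i^Ta_j^k/\Lambda^k(p_i)$$

has entries in $[0,1]$, diagonal entries at least $1/2$, and rank at most $d$. Let $U$ be its upper triangular part, diagonal included, and let $s$ be the sum of the remaining entries.

We have $\|U\|_2\le2d$ and $\|U-G\|_2\le s$. By the rank bound, the $d$ smallest singular values of $U$ are at most $s$. Thus $2^{-2d}\le\det U\le(2d)^ds^d$, that is, $s\ge1/(8d)$.

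Since $\Lambda^k(p_i)\ge\rho^k_m/y_m$, it follows that

$$\rho^k_m\le8d\,y_m\sum_{i=1}^{2d}\sum_{j<i}p_i^Ta_j^k.$$

This also holds when $\rho^k_m=0$. By the choice of $p_i$, we have $\sum_k\sum_{j<i}p_i^Ta_j^k\le M$ for each $i$. Summing over $k$ gives $\rho_m\le16d^2My_m$. Finally, $y\le3d\,f(x^0)$ by concavity. $\square$

**THEOREM 1.** *Assume (1.2), and let $t\le1/2$ and $\varepsilon\in(0,1)$. Procedure $\mathcal S$ followed by Algorithm $\mathcal L(\varepsilon)$ computes an $\varepsilon$-accurate triple in*
$$O(d\,\varepsilon^{-2}\ln2M)$$
*coordination steps. Given the sum of the returned columns, each price update takes $O(M)$ arithmetic operations and exponentials.*

*Proof.* The inequality $u\ge(1-t)\Lambda(\bar p)$ holds initially by Lemma 5, and it is preserved. Hence $u\ge\lambda^*/2\ge u_0/(2R)$ at all times.

Consider $V=w^T(ue+\theta\rho)$, where $w=\exp(-y)$. By Lemma 5 and $z\exp(-z/u_0)\le u_0$, its initial value is at most $2MRu_0$. Lowering $u$ does not increase $V$. After $u$ has been updated we have $u\,e^Tw\le w^Ta$, and Proposition 1 gives

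$$V\le(1+2d\theta)\,w^Ta=(1+\varepsilon/2)\,w^Ta.$$

By Lemma 1, with step $\theta/u$ and $b=\rho$, the update of $y$ lowers $V$ by at least $\theta w^Ta\ge\theta(1-\varepsilon/2)V$. At the end, therefore,

$$u\exp(-y_m)\le V\le2MRu_0\exp\big(-N_0\theta(1-\varepsilon/2)\big)\qquad\text{for all }m.$$

By the choice of $N_0$,

$$y_m\ge N_0\theta(1-\varepsilon/2)-\ln(4MR^2)\ge1+(1-\varepsilon)N_0\theta.$$

The total weight of the averaged points is at most $(1+N_0\theta)/u$. Concavity now gives $f(x)\ge(1-\varepsilon)ue$. The number of steps is at most $3d+N_0$, and $R\le48M^4$. $\square$

**REMARK 1.** Once a point with $\rho\le Rf(x^0)$ is available, this proof uses $d$ only through Proposition 1. That proposition also holds with $d=r+1$ for arbitrary concave $f^k$ on blocks of dimension at most $r$. Indeed, by the Minkowski–Radon inequality, for each $z\in B^k$ the centroid $c$ of $B^k$ equals $(z+rz')/(r+1)$ for some $z'\in B^k$. Hence $f^k(c)\ge\rho^k/(r+1)$. So such problems need $O((r+1)\varepsilon^{-2}\ln2M)$ steps after the $M$ nonadaptive calls that produce the initial point of [9], for which $R=2M$.

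We turn to Algorithm $\mathcal A$.

**LEMMA 6.** *The loop in Step 4 makes at most $T$ calls.*

*Proof.* Let $E=w^T(e+\alpha\rho^S)-1$. Initially $E\le\alpha R/\delta$ by (3.2). By Lemma 1, a pass that does not return lowers $E$ by at least $\alpha w^Tb^S$. This amount exceeds $\alpha\delta$. By Proposition 1 and $e^Tw\le1$, it is also at least $\alpha w^T\rho^S/(2d)\ge E/(2d)$.

The second estimate shows that after $n$ passes $E\le\alpha(R/\delta)\exp(-\ell)\le\alpha\delta$. The first shows that after $n+2$ further passes $E\le-(n+1)\alpha\delta=-\delta/4$. Then $e^Tw\le1+E\le1-\delta/4$, and the loop ends. $\square$

**LEMMA 7.** *For every $k\in S$, Step 3 decreases $h^k(y^k)$ by at least $0.45\gamma$.*

*Proof.* Otherwise alternative (ii) of Lemma 3 holds. Put $v=(1-\delta)a^k-y^k$ and $\tau=\delta\beta^2\gamma/(5K)$. Replacing $y^k$ by $y^k+\tau v$ is then feasible for the master problem solved in Step 1.

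We have $p^Tv>\delta/K$ because $k\in S$. Also $\|v\|_\infty\le3\sigma_k\le3\delta^2/\beta$ by (3.3), so $|\tau v_m/\eta|\le1$ for all $m$. Apply (2.3) together with $1-\exp(-z)\ge z-z^2$ for $|z|\le1$:

$$\Phi(y+\tau v)-\Phi(y)\ge\tau p^Tv-\frac{\tau^2\|v\|_\infty^2}\eta\ge\tau\Big(\frac\delta K-\frac{9\delta^5}{5K}\Big)\ge\frac{\tau\delta}{2K}=2\xi.$$

This contradicts $\Phi(y)\ge\Phi^*-\xi$. $\square$

Call an iteration that does not return *short* if $p^Ty^S\ge\delta/8$, and *long* otherwise.

**LEMMA 8.** *A short iteration increases $\Phi^*$ by at least $\gamma\,p^Ty^S/20\ge\gamma\delta/160$. A long iteration increases $\Phi^*$ by at least $\eta\delta/20$.*

*Proof.* Write $s=p^Ty^S$. As $\Phi(y)<1$, inequality (2.4) applies. In each case we construct a feasible point $y'$ of the next master problem, changing only the blocks in $S$.

*Short iteration.* For $k\in S$ take $\bar y^k$ from Lemma 2 and set

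$$y'^k=y^k+\tfrac\gamma3(1+\delta)\bar y^k.$$

By Lemma 7 and (2.6), the new potential of block $k$ at $y'^k$ is at most $1-0.45\gamma+\gamma(1+\delta)/3\le1$. So $y'$ is feasible. Lemma 2 and (3.3) give

$$y'\ge y+\tfrac\gamma3\big(y^S-2\delta^2e\big).$$

Apply (2.3) with $v=\gamma y^S/3$, and keep only the terms with $y_m\le2$. For these terms $v_m/\eta\le1$, and $1-\exp(-z)\ge z/2$ on $[0,1]$. By (2.4), the discarded coordinates contribute at most $\delta^2$ to $s$. Hence

$$\Phi(y')-\Phi(y)\ge\frac\gamma6(s-\delta^2)-\frac{2\gamma\delta^2}3=\frac\gamma6(s-5\delta^2)\ge\frac{\gamma s}{10},$$

where we used $s\ge\delta/8$ and $\delta\le1/100$. Since $\Phi(y)\ge\Phi^*-\xi$ and $\xi\le\gamma s/20$, the first claim follows.

*Long iteration.* Suppose the loop made $j\le T$ passes, with columns $b^k_1,\dots,b^k_j$. For $k\in S$ set

$$y'^k=(1-\eta\alpha j)\,y^k+\eta\alpha\sum_{i=1}^jb_i^k.$$

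This is a convex combination of points of the new model, so $y'$ is feasible. Let $v=y'-y$, and let $w=p\exp(-\alpha\sum_ib_i^S)$ be the final vector of the loop. Since $\alpha j\le1/2$ and $w\le p$,

$$p_m\exp(-v_m/\eta)=w_m\exp(\alpha j\,y^S_m)\le w_m+p_m\big(\exp(y^S_m/2)-1\big).$$

If $y_m\le2$, then $\exp(y_m^S/2)-1\le y^S_m$. The other coordinates are covered by (2.4). Therefore

$$\sum_mp_m\exp(-v_m/\eta)\le1-\delta/4+s+\delta^2\le1-\delta/10.$$

By (2.3), $\Phi(y')-\Phi(y)\ge\eta\delta/10$. The second claim follows because $\xi\le\eta\delta/20$. $\square$

The complete method runs $\mathcal S$, then $\mathcal L(1/2)$, and then Algorithm $\mathcal A$ with accuracies $1/4,1/8,\dots$. Each run of $\mathcal A$ starts from the preceding triple. The method stops at the first accuracy that is at most $\varepsilon$.

**THEOREM 2.** *Assume (1.2), and let $t\le1/2$ and $\varepsilon\in(0,1)$. The complete method computes $x\in B$ and $p\in P$ with*
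$$\lambda(f(x))\ge(1-t)(1-\varepsilon)\Lambda(p)$$
*in*
$$N=O\big(d\,\varepsilon^{-1}\ln^2(2M/\varepsilon)\big)$$
*coordination steps. In particular, when run with accuracy and tolerance $\varepsilon/4$, it solves $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$ within the same bound.*

*Proof.* Correctness follows from Theorem 1, Lemma 4 and (3.1). Together, $\mathcal S$ and $\mathcal L(1/2)$ take $O(d\ln2M)$ steps.

Consider one run of $\mathcal A$ with accuracy $\varepsilon'=25\delta$. By (3.5), $\Phi^*\ge1-51\delta$ at its start. At the start of any iteration that does not return, $\Phi^*\le\Phi(y)+\xi<1+\delta$. By Lemma 8 the run is therefore finite, with $O(1/\gamma)$ short iterations and $O(1/\eta)$ long ones.

A short iteration takes one coordination step. By Lemma 6, a long or final iteration takes at most $T+1$. The preparations take one step. The run thus takes

$$O\Big(\frac1\gamma+\frac T\eta\Big)=O\Big(\frac{d\ell^2}{\varepsilon'}\Big)$$

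steps. Here $\ell=O(\ln(2M/\varepsilon))$, because $\varepsilon'\ge\varepsilon/2$ and $R\le48M^4$. The reciprocals of the accuracies $\varepsilon'$ sum to $O(1/\varepsilon)$, which proves the bound. $\square$

**REMARK 2.** Let $K=1$. If $S$ is empty, Step 4 returns at once. Otherwise $p^Ty^S\ge1/2-2\delta$ by (2.2) and (3.5), and Lemma 8 gives an increase of $\Omega(\gamma)$. So each run of $\mathcal A$ takes $O(d\ell)$ steps. Any instance can be treated as a single block of rank at most $\min\{Kd,M\}$. Choosing the better of the two descriptions gives

$$N=O\big(\min\{d/\varepsilon,\ Kd,\ M\}\,\ln^2(2M/\varepsilon)\big).$$

The last two terms are of the order familiar from cutting-plane methods.

**REMARK 3.** The master problem is needed only to accuracy $\xi$, and $1/\xi$ is polynomial in $K$, $M$ and $1/\varepsilon$. Its constraints are given by integrals of log-concave functions, for which randomized polynomial-time approximation schemes exist [6, 13]. We have not analyzed the resulting arithmetic cost. Theorem 2 concerns the number of coordination steps only.
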